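# Stability of Asynchronous Federated Learning with Few Clients: Delay Is Free for Two and Polynomially Costly for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous federated learning framework AsynFL, an absent client keeps training and uploads its total progress when it returns. Existing guarantees shrink the learning rates as the maximum delay $\tau$ grows, although only $n$ updates are ever pending. We ask whether this is necessary when the number $n$ of clients is fixed, and answer the question for quadratic losses with a common minimizer. For two clients, a constant server learning rate is stable under every delay. For three, the largest stable rate already decays polynomially in $\tau$, even with exact gradients and a global condition number of at most 3. For every fixed $n$, a rate of order $\tau^{-1/2+1/(2n)}$ is stable, which improves on the square-root rule. The true exponent tends to $1/2$ as $n$ grows. The divergence results rest on a new geometric theorem: a bounded number of orthogonal projections can reverse a vector, losing a fraction $\delta$ of its length, in $O(\delta^{-1-\varepsilon})$ steps.

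## I. Introduction

Federated learning (FL) [1] trains a shared model on data that stays with the clients. Asynchronous FL lets each client report at its own pace, so the server must apply updates computed from outdated models.

Yang, Hou and Wu [2] study a framework, AsynFL, in which a client continues local training throughout its absence. The server adds the client's whole displacement with weight $\eta_g/n$. At a fixed local learning rate, their theorem requires $\eta_g=O(\tau_{max}^{-3/2})$.

Two features of AsynFL make one doubt that any dependence on the delay is needed. Local training saturates, so a long absence does not produce an arbitrarily large update. Also, the pending updates always have total weight $\eta_g$, however old they are. This matters in federations of a few institutions, where $n$ is small and absences can be long.

We therefore ask: **with the number of clients fixed, must the server learning rate depend on the delay, and how many clients does it take to force this?** For quadratic losses with a common minimizer, our contributions are as follows.

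(1) We prove that with two clients, every $\eta_g\le1/6$ is stable under all delays. With $n$ clients, $\eta_g\le c_n\tau^{-1/2+1/(2n)}$ suffices.

(2) We prove that three clients force $\eta_g=O(\tau^{-\beta})$ for an absolute constant $\beta>0$. The construction uses the defining feature of AsynFL: the length of an absence selects the directions in which a client trains.

(3) We show that for each $\varepsilon>0$, a fixed number of clients forces $\eta_g=O(\tau^{-1/2+\varepsilon})$.

(4) We construct almost lossless products of boundedly many projections with nearly optimal length.

## II. Related Work

### A. Learning Rates for Asynchronous Methods

Continued local training between asynchronous uploads appears in Qsparse-local-SGD [3] and in [2]. For asynchronous SGD with one gradient per upload, Koloskova et al. [4] and Islamov et al. [5] allow constant steps of order $1/(L\sqrt{\tau_{max}\tau_C})$, where $\tau_C$ is the concurrency. Delay-adaptive steps remove $\tau_{max}$ [4], [6]. Recently, delay-independent constant steps were shown to suffice when all workers share one objective [7].

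These works cover wider function classes than our convergence theorem. On our class, we improve the exponent $1/2$ for every fixed $n$. We also show that the conclusion of [7] fails for heterogeneous workers, even when they share a minimizer.

### B. Lower Bounds

Attia et al. [8] show that fixed-step asynchronous SGD degrades with the maximum delay, using $\tau_{max}+1$ machines. Alistarh et al. [9] obtain a slowdown from adversarial delays. In contrast, we obtain exponential divergence with a number of clients that does not grow with the delay.

### C. Products of Projections

Sakai [10] bounds the squared displacement under a product of projections by the loss of squared norm, provided that every projection recurs regularly. Our Lemma 1 adapts this idea to irregular schedules.

Paszkiewicz [11] found that finitely many projections can rotate a vector with arbitrarily small loss, and three projections suffice [12], [13]. These constructions use more separated time scales as the loss decreases, and we know of no polynomial bound on their length. We borrow the separation of time scales in Appendix C, but need only a constant number of scales. Identity (7) below is the reflection identity behind exact amplitude amplification [14].

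## III. Asynchronous FL Framework

The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$. All clients start from $x_0$ and take $K$ local gradient steps of size $\eta$ in every round. In round $t$, each client in a set $S_t$ uploads the difference $\Delta_t^{(i)}$ between its local model and the global model it last received. The server computes

$$x_{t+1}=x_t+\alpha\sum_{i\in S_t}\Delta_t^{(i)},\qquad \alpha=\frac{\eta_g}{n},\tag{1}$$

and the clients in $S_t$ restart from $x_{t+1}$. This is AsynFL [2] with exact gradients.

**Definition 1 (Gap).** An upload in round $t$ that started from $x_s$ has gap $t+1-s$. A schedule $(S_t)$ is *$\tau$-bounded* if every client uploads at least once in any $\tau$ consecutive rounds. In the notation of [2], $\tau=\tau_{max}+1$.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Interpolating least squares).** Each loss has the form $f_i(x)=\frac12\langle A_i(x-x^*),x-x^*\rangle$ with $0\preceq A_i\preceq LI$. The dimension is finite and arbitrary.

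We take $x^*=0$ and fix $K\ge1$ and $0<\eta\le1/L$. An upload of client $i$ with gap $g$, started from $y$, equals

$$\Delta=-R_i^{(g)}y,\qquad R_i^{(g)}=I-(I-\eta A_i)^{Kg}.$$

These matrices satisfy

$$0\preceq R_i^{(1)}\preceq R_i^{(g)}\preceq gR_i^{(1)},\qquad R_i^{(g)}\preceq I.\tag{2}$$

**Definition 2 (Stable rate).** A rate $\eta_g$ is *$(n,\tau)$-stable* if $f(x_t)\to0$ for every problem satisfying Assumption 1, every $x_0$ and every $\tau$-bounded schedule. Let $\eta_g^*(n,\tau)$ be the supremum of the stable rates.

### B. Convergence Analysis of AsynFL

The proof of the following theorem is in Appendix A.

**Theorem 1 (Convergence).** Suppose that either

(a) $n\le2$ and $\eta_g\le1/6$, or

(b) $\eta_g\le c_n\tau^{-\frac12+\frac1{2n}}$, where $c_n>0$ depends only on $n$.

Then $\eta_g$ is $(n,\tau)$-stable, and $\|x_t\|\le\|x_0\|$ for all $t$.

### C. Divergence Analysis of AsynFL

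The proof of the following theorem is in Appendix C.

**Theorem 2 (Divergence).** There is an absolute constant $\beta>0$, and for every $\varepsilon>0$ an integer $n_0(\varepsilon)$, with the following property. Suppose that either

(a) $n\ge3$ and $\eta_g\ge C\tau^{-\beta}$, or

(b) $n\ge n_0(\varepsilon)$ and $\eta_g\ge C\tau^{-1/2+\varepsilon}$,

where $C$ depends only on $n,K,\eta L$ and $\varepsilon$. Then AsynFL diverges exponentially on some problem satisfying Assumption 1, under a periodic $\tau$-bounded schedule. The function $f$ is strongly convex, with condition number at most $n$.

**Corollary 1.** For every fixed $n\ge3$,

$$\beta\le\liminf_{\tau\to\infty}\frac{\log(1/\eta_g^*)}{\log\tau}\le\limsup_{\tau\to\infty}\frac{\log(1/\eta_g^*)}{\log\tau}\le\frac12-\frac1{2n}.$$

Both limits tend to $1/2$ as $n\to\infty$.

**Comparison with earlier results.** Table I lists the dependence on the delay for fixed $n$ and a fixed local learning rate.

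**TABLE I.** Server learning rate as a function of the delay.

| Work | Setting | Sufficient | Necessary |
|---|---|---|---|
| [2] | AsynFL, non-convex | $\tau^{-3/2}$ | none given |
| [4], [5] | one gradient per upload, non-convex | $\tau^{-1/2}$ | none given |
| [7] | one gradient per upload, identical losses | constant | constant |
| This paper | Assumption 1, $n=2$ | constant | constant |
| This paper | Assumption 1, $n=3$ | $\tau^{-1/3}$ | $\tau^{-\beta}$ |
| This paper | Assumption 1, $n\ge n_0(\varepsilon)$ | $\tau^{-1/2+1/(2n)}$ | $\tau^{-1/2+\varepsilon}$ |

**Remark 1.** Theorem 1 and Theorem 2(b) also hold for plain asynchronous gradient descent with step $\alpha/L\le1/L$. For the former, replace every $R_i^{(g)}$ by $A_i/L$, which satisfies (2). In the latter, the Hessians are $L$ times projections, so the two algorithms coincide when $\eta=1/L$. Theorem 2 also limits the compressed frameworks of [2], whose class of compressors includes the identity.

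**The role of data heterogeneity.** Divergence at $\eta_g\le1$ requires Hessians that do not commute. If they commute, consider one coordinate $x_t$ in a common eigenbasis. We claim that $|x_t|\le|x_0|$, and argue by induction, assuming by symmetry that $x_{t+1}>0$. If all earlier values were positive, no update was positive. Otherwise, since the last nonpositive value, each client has made at most one positive update. Hence $x_{t+1}\le\eta_g|x_0|$.

### D. Analysis of Products of Projections

In our examples, one straggler reads the model $u$ and prepares an update in the direction $-u$. Meanwhile the other clients, each reducing its own loss, carry the model almost to $-u$. The stale update then pushes the model outward by order $\alpha$. This gives net growth if the reversal loses less than that. The difficulty is to make such a reversal quickly with few clients.

**Theorem 3 (Fast reversal).** For every $\varepsilon>0$ there are $m$ and $C$ with the following property. For every $\delta\in(0,1)$, some finite-dimensional space has a unit vector $u$ and a product $T$ of at most $C\delta^{-1-\varepsilon}$ orthogonal projections, at most $m$ of them distinct, such that

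$$T=-\lambda uu^\top,\qquad 1-\delta\le\lambda\le1.$$

The proof is in Appendix B. The length is optimal up to $\varepsilon$: for a product of $N$ factors, Cauchy–Schwarz and Pythagoras give $1\le\|u-Tu\|^2\le N(1-\lambda^2)\le2N\delta$.

**Corollary 2.** For every $\delta\in(0,1/2)$, there are three orthogonal projections, a unit vector $u$, and a product $T$ of $\delta^{-O(1)}$ factors chosen from these projections, with $\|Tu+u\|\le\delta$.

## V. Conclusion

On interpolating least squares, AsynFL admits delay-independent learning rates exactly when there are at most two clients. From three clients on, the largest stable server rate decays polynomially in the delay. Its exponent stays below $1/2$ and approaches $1/2$ as the federation grows.

The divergence results are worst-case statements. Their dimension grows with $\tau$, our $\beta$ is very small, and our $n_0(\varepsilon)$ is very large. We do not determine the exact exponent for any fixed $n\ge3$, and we prove Theorem 1 only for quadratics with exact gradients.

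## Appendix A: Proof of Theorem 1

Assume $\alpha\le1$. For an upload $j$ of client $i$, with gap $g_j$ and starting model $y_j$, put $\ell_j=\langle R_i^{(g_j)}y_j,y_j\rangle$. Define the seminorm $|z|_i=\langle R_i^{(1)}z,z\rangle^{1/2}\le\|z\|$. By (2) and Cauchy–Schwarz,

$$\|\Delta_j\|^2\le\ell_j,\qquad |y_j|_i^2\le\ell_j,\qquad |\langle\Delta_j,z\rangle|\le\sqrt{g_j\ell_j}\,|z|_i.\tag{3}$$

For an interval of rounds $\mathcal I=\{s,\dots,e-1\}$, let $E$ be the sum of $\ell_j$ over its uploads, and let $W=1+\alpha|\mathcal I|$. Put $b=\lceil1/\alpha\rceil$. Call a client *busy* in $\mathcal I$ if it uploads more than $b+1$ times there. The symbol $\lesssim$ hides factors depending only on $n$.

**Lemma 1.** If at most $m$ clients are busy in $\mathcal I$, then $\|x_e-x_s\|^2\lesssim\alpha W^{m/(m+2)}E$.

*Proof.* The clients that are not busy make at most $3n/\alpha$ uploads. By (3), any subset of these uploads moves the model by at most $\sqrt{3n\alpha E}$. This proves the case $m=0$.

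Now let exactly $m\ge1$ clients be busy. Assume the claim for $m-1$, with exponent $\theta=(m-1)/(m+1)$ and constant $C\ge1$.

Cut $\mathcal I$ greedily into blocks, ending a block as soon as each of these $m$ clients has uploaded at least $b+1$ times in it. An incomplete remainder may be left. At most $m-1$ clients are busy in each block and in the remainder. Thus the iterates of block $p$, endpoints included, have diameter at most

$$\rho_p=(C\alpha W_p^\theta E_p)^{1/2}.$$

Complete blocks have length at least $1/\alpha$, so their $W_p$ sum to at most $2W$. By Cauchy–Schwarz and concavity, the sum of $\rho_p$ over at most $r$ complete blocks is bounded by

$$D=\big(C\alpha\,r^{1-\theta}(2W)^\theta E\big)^{1/2}.$$

The remainder also has diameter at most $D$.

In a complete block, each of the $m$ clients has at least $b$ uploads that started inside the block. One of them has $\ell_j\le\alpha E_p$. By (3), for each such client $i$ and every iterate $x$ of the block,

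$$|x|_i\le\sqrt{\alpha E_p}+\rho_p\le2\rho_p.\tag{4}$$

If there are at most $2r$ complete blocks, then $\|x_e-x_s\|\le3D$. Otherwise, choose one block among the first $r$ and one among the last $r$, each with $\rho_p\le D/r$. Let $z$ be the displacement from the end of the former to the start of the latter. Then $\|x_e-x_s\|\le3D+\|z\|$, and (4) gives $|z|_i\le4D/r$ for the $m$ busy clients.

Between the chosen blocks, the gaps of each busy client sum to at most $|\mathcal I|$. Summing over the uploads there and using (3),

$$\|z\|^2=\alpha\sum_j\langle\Delta_j,z\rangle\le\sqrt{3n\alpha E}\,\|z\|+\sqrt{n\alpha WE}\,\frac{4D}r.$$

In both cases,

$$\|x_e-x_s\|^2\lesssim\alpha E\left[r^{1-\theta}W^\theta+(W/r)^{(1+\theta)/2}\right].$$

Taking $r=\lceil W^{(1-\theta)/(3-\theta)}\rceil$ gives the exponent $(1+\theta)/(3-\theta)=m/(m+2)$. ∎

*Proof of Theorem 1.* For an upload $j$ in round $t$, put $D_j=\|x_t-y_j\|$. Since $\langle\Delta_j,y_j\rangle=-\ell_j$, (3) gives $2\langle\Delta_j,x_t\rangle\le-\ell_j+D_j^2$. Hence

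$$\|x_{t+1}\|^2\le\|x_t\|^2-\alpha\sum_{j\text{ in round }t}\big[(1-\eta_g)\ell_j-D_j^2\big].\tag{5}$$

If the upload started from $x_s$, call $\{s,\dots,t-1\}$ its window. The client does not upload during its own window, and each upload lies in at most $n-1$ windows. Suppose that $D_j^2\le\Gamma E$ for every window, with $\eta_g+(n-1)\Gamma\le1/2$. Summing (5) then gives

$$\|x_t\|^2+\frac\alpha2\sum_{j\text{ before round }t}\ell_j\le\|x_0\|^2.\tag{6}$$

Thus $\ell_j\to0$. By (3) and boundedness of the gaps, $|x_t|_i\to0$ for every $i$. Since $R_i^{(1)}\succeq\eta A_i$, we get $f(x_t)\to0$.

For (b), Lemma 1 gives $\Gamma\lesssim\alpha(1+\alpha\tau)^{(n-1)/(n+1)}$. This is small enough when $\eta_g\le c_n\tau^{-(n-1)/(2n)}$.

For (a), the case $n=1$ has $D_j=0$. When $n=2$, only one client uploads during a window. Its first upload moves the model by at most $\alpha\sqrt{\ell}$, where $\ell$ is that upload's value of $\ell_j$. Each later upload starts from the current model and multiplies it by some $I-\alpha R_i^{(g)}$.

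These factors commute, so their product $U$ satisfies $0\preceq U\preceq I$. Therefore

$$\|x-Ux\|^2\le\|x\|^2-\|Ux\|^2\le2\alpha(E-\ell).$$

We may take $\Gamma=4\alpha=2\eta_g$, and $\eta_g\le1/6$ suffices. ∎

## Appendix B: Proof of Theorem 3

For an orthogonal projection $Q$, let $\sigma_Q=I-2Q$. For a vector $z\ne0$, let $\sigma_z$ be the reflection in $z^\perp$.

A *half-turn* of length $B$ and radius $\rho$ is a sequence of unit vectors $x_0=u,x_1,\dots,x_B=-u$ with

$$x_j=\sigma_{Q_j}x_{j-1},\qquad e_j:=Q_jx_{j-1},\qquad\|e_j\|\le\rho.$$

Its *mirrors* are the distinct reflections used. With the midpoint $\bar x_j=x_{j-1}-e_j$, step $j$ sends $\bar x_j+e_j$ to $\bar x_j-e_j$.

We want $B\approx1/\rho$ with boundedly many mirrors. Reducing the number of mirrors will cost a power of $1/\rho$. The key point is that in a tensor product of several half-turns, these costs add instead of multiplying.

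A *program* for a half-turn consists of at most $p$ reflections called motors, at most $q$ called guards, and for each step a word in them with product $\sigma_{Q_j}$. We require:

- **(P1)** The word is a palindrome of odd length. Its middle letter is a motor, and all its motor letters are the same.
- **(P2)** Its motor fixes $\bar x_j$. Its guards fix both $\bar x_j$ and $e_j$.
- **(P3)** It has at most $M$ motor letters, and at most $MH$ letters in all.

We record the parameters as $(B,\rho;p,q;M,H)$. A word satisfying (P1) is conjugate to its middle letter, so it is automatically a reflection.

Executing a program letter by letter gives a half-turn of length at most $BMH$ with at most $p+q$ mirrors. Its radius is still $\rho$, since every letter fixes the current midpoint.

**Lemma 2 (Product).** Two programs yield a program with parameters

$$(BB',\ \rho\rho';\ pp',\ q+pq';\ MM',\ H+H').$$

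*Proof.* For each $j$, pass from $x_{j-1}\otimes u'$ to $x_j\otimes u'$ through the vectors $\bar x_j\otimes u'+e_j\otimes x'_l$, for $l=0,\dots,B'$. Step $(j,l)$ is the reflection $\sigma_{Q_j\otimes Q'_l}$. Its midpoint is $\bar x_j\otimes u'+e_j\otimes\bar x'_l$, and its half-step is $e_j\otimes e'_l$.

Let $\sigma_Z$ be the motor of word $j$. In that word, replace each guard $\sigma_G$ by $\sigma_{G\otimes I}$. Replace each motor letter by word $l$ of the second program, with every letter $\sigma_A$ changed to $\sigma_{Z\otimes A}$. The inserted word has product $\sigma_{Z\otimes Q'_l}$.

On tensors whose second factor lies in $\operatorname{ran}Q'_l$, the new word acts as $\sigma_{Q_j}\otimes I$. On those whose second factor lies in $\ker Q'_l$, the inserted words act trivially and the remaining guards cancel by (P1). So the product is $\sigma_{Q_j\otimes Q'_l}$.

Declare the letters $\sigma_{Z\otimes Z'}$ to be motors, and the letters $\sigma_{G\otimes I}$ and $\sigma_{Z\otimes G'}$ to be guards. The substitution preserves (P1). Property (P2) follows from $Z\bar x_j=G\bar x_j=Ge_j=0$ and the same identities for the second program. There are at most $MM'$ motor letters, and at most $MH+MM'H'\le MM'(H+H')$ letters in all. ∎

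**Lemma 3 (Fewer mirrors).** Suppose there is a half-turn of length $B$ and radius $\rho<1$ with at most $4^b$ mirrors. Then for every integer $k\ge1$ there is a program with parameters

$$\big((8b+2k+3)B,\ \rho;\ \ 2b+k+2,\ (k+2)2^b;\ \ 4\rho^{-1/k},\ 9\cdot2^{b/2}/\rho\big).$$

*Proof.* We use the following identity twice. Let $v\perp v'$ be unit vectors, and let $G$ be an orthogonal involution with $Gv=v$ and $Gv'=-v'$. For odd $l$,

$$z=\sin\tfrac{\pi}{2l}\,v+\cos\tfrac{\pi}{2l}\,v'\quad\Longrightarrow\quad(\sigma_zG)^{l-1}\sigma_z=\sigma_v.\tag{7}$$

Indeed, on the plane of $v,v'$, the map $\sigma_zG$ rotates by $\pi/l$, so the product equals $-G$. On the orthogonal complement it equals $G^{l-1}=I$.

*Encoding.* Label the given mirrors $\sigma_{Q_a}$ by addresses $a\in\{0,1\}^{2b}$, with $Q_a=0$ for unused addresses. Call the first $b$ bits the row and the last $b$ bits the column. Tensor the given space with a space having the orthonormal basis

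$$\mathsf m,\quad \mathsf c_a,\ \mathsf t_a\ \ (a\in\{0,1\}^{2b}),\quad \mathsf r_1,\dots,\mathsf r_k,\quad \mathsf w,\ \mathsf w'.$$

A reflection of this new factor acts as the identity on the old factor. Put $\mathsf r_0=\mathsf c_0$, and for $0\le i\le k$ define

$$\mu_i=\rho^{1-i/k},\qquad v_i=\sqrt{1-\mu_i^2}\,\mathsf m+\mu_i\mathsf r_i,\qquad \hat v_a=\sqrt{1-\rho^2}\,\mathsf m+\rho\,\mathsf t_a.$$

Encode $x$ as $v_0\otimes x$. We simulate a step $\bar x+e\mapsto\bar x-e$ with mirror $\sigma_{Q_a}$ in three stages.

*Stage 1.* Use $2b$ motors, each permuting the vectors $\mathsf c_{a'}$ by flipping one address bit. Use one more motor that exchanges $\mathsf c_{a'}\otimes y$ with $\mathsf t_{a'}\otimes y$ for all $a'$ and all $y\in\ker Q_{a'}$, and fixes the orthogonal complement.

Move $\mathsf c_0$ to $\mathsf c_a$, apply the exchange, and move back. In at most $4b+1$ one-letter steps we reach

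$$\hat v_a\otimes\bar x+v_0\otimes e.$$

Each step fixes the $\mathsf m$-component, and the rest of the state has norm $\rho$. So each step has radius at most $\rho$.

*Stage 2.* Keep $\hat v_a\otimes\bar x$ fixed and move the coefficient of $e$ along

$$v_0,\ v_1,\ \dots,\ v_k,\ -v_k,\ \dots,\ -v_1,\ -v_0.$$

These $2k+1$ steps have radius at most $\|e\|\le\rho$. Since $v_k=\mathsf r_k$, the middle step is the single motor $\sigma_{\mathsf r_k}$.

*Stage 3.* Undo Stage 1, reaching $v_0\otimes(\bar x-e)$.

It remains to build a word that exchanges $v_i\otimes e$ with $v_{i+1}\otimes e$ and fixes $\hat v_a\otimes\bar x$. Let $d$ be the unit vector along $v_i-v_{i+1}$. Let $\nu$ be a unit vector in $\operatorname{span}(\mathsf m,\mathsf r_i,\mathsf r_{i+1})$ orthogonal to $v_i$ and $v_{i+1}$.

*Guards.* Put $X=2^{b/2}/\rho$ and choose an odd integer $l_0\in[2X,4X]$. Then $\cot\frac\pi{2l_0}\ge X$. Define

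$$\omega=\kappa\mathsf w-\frac{\langle\nu,\mathsf m\rangle\sqrt{1-\rho^2}}{\rho}\sum_{a'\text{ in the row of }a}\mathsf t_{a'},$$

with $\kappa\ge0$ chosen so that $\|\omega\|=\cot\frac\pi{2l_0}$. The vector $\nu+\omega$ is orthogonal to $\hat v_a$, $v_i$ and $v_{i+1}$. We use three guards:

- $\sigma_{\nu+\omega}$, which depends only on $i$ and the row of $a$.
- A reflection $F$ depending only on the column of $a$. It negates $\mathsf w\otimes y$ for all $y$. It negates $\mathsf t_{a'}\otimes y$ whenever $a'$ is outside the column or $y\in\operatorname{ran}Q_{a'}$. It fixes the orthogonal complement of these vectors.
- $\sigma_{\mathsf w'}$.

All three fix $\hat v_a\otimes\bar x$, $v_i\otimes e$ and $v_{i+1}\otimes e$. They also preserve

$$\mathcal U=\operatorname{span}(\mathsf m,\mathsf r_i,\mathsf r_{i+1},\omega,\mathsf w')\otimes e.$$

In particular, $F$ acts on $\mathcal U$ as $\sigma_\omega$, because the row and column meet only in $a$ and $e\in\operatorname{ran}Q_a$. By (7), the guard word

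$$G=(\sigma_{\nu+\omega}F)^{l_0-1}\sigma_{\nu+\omega}\,\sigma_{\mathsf w'}$$

acts on $\mathcal U$ as $\sigma_\nu\sigma_{\mathsf w'}$. It has $2l_0\le8X$ letters.

*Motor.* Let $z_0$ be the unit vector along $\mu_{i+1}\mathsf r_i-\mu_i\mathsf r_{i+1}$. It is orthogonal to $v_i+v_{i+1}$, so it lies in $\operatorname{span}(d,\nu)$. Since $\|v_i-v_{i+1}\|^2\le2\mu_{i+1}^2$,

$$\langle z_0,d\rangle=\frac{2\mu_i\mu_{i+1}}{\sqrt{\mu_i^2+\mu_{i+1}^2}\,\|v_i-v_{i+1}\|}\ge\rho^{1/k}.$$

Choose an odd $l\in[\frac\pi2\rho^{-1/k},4\rho^{-1/k}]$, so that $\sin\frac\pi{2l}\le\rho^{1/k}$. There is then a unit vector $z\in\operatorname{span}(z_0,\mathsf w')$ with $\langle z,d\rangle=\sin\frac\pi{2l}$. Its remaining component lies in $\operatorname{span}(\nu,\mathsf w')$.

The motor $\sigma_z$ depends only on $i$. It fixes $\hat v_a\otimes\bar x$ and $(v_i+v_{i+1})\otimes e$, and it preserves $\mathcal U$.

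*The word.* Take $(\sigma_zG)^{(l-1)/2}$, then $\sigma_z$, then the first part with its letters reversed. This palindrome acts on $\mathcal U$ as $\sigma_d$, by (7), so it performs the exchange. It satisfies (P1) and (P2), has $l$ motor letters, and has at most $9Xl$ letters in all.

Altogether we used $2b+k+2$ motors and at most $k2^b+2^b+1$ guards. ∎

**Lemma 4 (Recursion).** There is $b_0$ with the following property. For every integer $b\ge b_0$ and real $s>0$, there is a half-turn with at most $4^b$ mirrors, radius $2^{-s}$, and length at most $4\cdot2^{\gamma_bs}$, where $\gamma_b=1+b^{-1/3}$.

*Proof.* We use induction on $\lceil s\rceil$, simultaneously for all $b\ge b_0$. All implicit constants are absolute.

If $s\le b$, divide a planar semicircle into $B=\lceil\frac\pi22^s\rceil$ equal arcs and use one mirror for each. The radius is $\sin\frac\pi{2B}\le2^{-s}$, and $B\le4\cdot2^s\le4^b$.

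If $s>b$, put $J=\lceil\sqrt b\rceil$, $b'=\lfloor3b/2\rfloor$ and $s'=s/J\le s-1$. Take the half-turn for $(b',s')$. Its length is at most $4^{s'+1}$. Hence it uses at most $4^{b''}$ mirrors, where $b''=\min(b',\lceil s'\rceil+1)$.

Apply Lemma 3 with $b''$ and $k=J$. For large $b_0$, the resulting program satisfies

$$B\le52b\,2^{\gamma_{b'}s'},\quad p\le4b,\quad q\le(J+2)2^{3b/2},\quad M\le4\cdot2^{s'/J},\quad H\le18\cdot2^{2s'}.$$

Take its $J$-fold product by Lemma 2 and execute it letter by letter. The radius is $2^{-s}$. For large $b_0$, the number of mirrors is at most

$$(Jq+1)p^J\le2^{3b/2+O(\sqrt b\log b)}\le4^b.$$

The length is at most $JH(BM)^J$. Since $s>b$, its binary logarithm is at most

$$\gamma_{b'}s+\frac{3s}J+O(\sqrt b\log b)\le\big(\gamma_{b'}+O(b^{-1/2}\log b)\big)s.$$

For large $b_0$ this is at most $\gamma_bs$, because $\gamma_b-\gamma_{b'}\ge b^{-1/3}/10$. ∎

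*Proof of Theorem 3.* Take a half-turn from Lemma 4 and replace its reflections by projections. Put $P_j=I-Q_j$, $y_0=u$, $y_j=P_jy_{j-1}$ and $z_j=y_j-x_j$. Then $z_j=P_jz_{j-1}+e_j$, so

$$\|z_j\|^2=\|z_{j-1}\|^2-\|Q_jz_{j-1}\|^2+\|e_j\|^2.$$

Summing gives $\sum_j\|Q_jz_{j-1}\|^2\le B\rho^2$. Moreover,

$$\langle y_j,x_j\rangle=\langle y_{j-1},x_{j-1}\rangle-\langle Q_jz_{j-1}+e_j,e_j\rangle.$$

By Cauchy–Schwarz, $\lambda:=\langle y_B,-u\rangle\ge1-2B\rho^2\ge1-8\rho^{2-\gamma_b}$.

Set $T=(uu^\top)P_B\cdots P_1(uu^\top)=-\lambda uu^\top$, and choose $\rho$ so that $8\rho^{2-\gamma_b}=\delta$. There are at most $4^b+1$ distinct projections and $O(\delta^{-\gamma_b/(2-\gamma_b)})$ factors. The exponent tends to $1$ as $b\to\infty$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

Put $h=1-(1-\eta L)^K\in(0,1]$. Constants may depend on $n,h,\varepsilon$.

First suppose $\alpha>1$, so that $\eta_g>3$. Let every client have Hessian $LI$, and let all upload together every $\tau$ rounds. Each period multiplies the model by $1-\eta_g(1-(1-h)^\tau)$. This is below $-1$ for large $\tau$, and enlarging $C$ covers the remaining $\tau$. From now on, $\alpha\le1$.

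**The straggler.** Apply Theorem 3 with $\delta=\alpha h/2$. This gives a product $T=-\lambda uu^\top$ of $N=O(\alpha^{-1-\varepsilon})$ factors on a space $\mathcal X$. Let $P_1,\dots,P_m$ be its distinct factors, and put $Q_c=I-P_c$.

One client, the straggler, has Hessian $LI$ and uploads only in the last round of each period. If the period starts at $x$, it contributes $-\alpha h'x$ for some $h'\in[h,1]$. Write $x=au+r$ with $r\perp u$. Whenever $\|r\|\le|a|$, the other clients will ensure that the period ends at

$$x'=Tx-\alpha h'x+\xi,\qquad\|\xi\|\le\alpha h|a|/4.\tag{8}$$

Writing $x'=a'u+r'$, we then have

$$|a'|\ge(1+\alpha h/4)|a|,\qquad\|r'\|\le(1+\alpha h/4)|a|\le|a'|.$$

Starting from $x_0=u$, the model therefore diverges exponentially. Clients not specified below have zero loss and upload once per period. The straggler ensures $\frac LnI\preceq\nabla^2f\preceq LI$.

**Part (b).** Suppose $n\ge m+1$, and give client $c\le m$ the Hessian $LQ_c$. For each factor $P_c$ of $T$, in order of application, let client $c$ alone upload in $t+1$ consecutive rounds. End the period with one round for each remaining client, the straggler last.

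If client $c$ last received $y$, its phase maps $x$ to

$$P_cx+(1-\alpha h)^tQ_c(x-\alpha\phi y),\qquad\phi\in[0,1].$$

Choose $t=O(\alpha^{-1}\log(2/\alpha))$ with $(1-\alpha h)^t\le\alpha h/(16N)$.

Suppose that at the start of a period, all last-received models have norm at most $2|a|$. By induction over the phases, each adds an error of at most $\alpha h|a|/(4N)$ and ends at a model of norm at most $(\sqrt2+1/4)|a|\le2|a|$. This proves (8) and preserves the supposition.

The period has length $O(\alpha^{-2-2\varepsilon})$. It is at most $\tau$ when $\eta_g\ge C\tau^{-1/2+\varepsilon}$.

**Part (a).** Fix $\varepsilon=1$, so that $m$ is bounded by an absolute constant. Two clients will imitate all $m$ projections.

Let $\zeta\le1/2$ be the reciprocal of an integer. For an integer $G\ge1/h$, define

$$w_c=\zeta^{m+1-c},\qquad g_c=G\zeta^{-2c},\qquad c=1,\dots,m.$$

Work in $\mathcal X\oplus\mathcal X^m$. Let $\Pi$ project onto the first summand, and extend operators on $\mathcal X$ by zero.

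The block row $Y=[\sqrt{w_1}Q_1,\dots,\sqrt{w_m}Q_m]$ has norm at most one. Hence the $m$ block columns $V_c$ of

$$\begin{pmatrix}Y\\(I-Y^\top Y)^{1/2}\end{pmatrix}$$

are isometries with orthogonal ranges, and $\Pi V_cV_c^\top\Pi=w_cQ_c$. Set

$$A_1=L(I-\Pi),\qquad A_2=\sum_ca_cV_cV_c^\top,\qquad\text{where }(1-\eta a_c)^K=e^{-1/g_c}.$$

Since $1-e^{-1/g_c}\le h$, we have $0<a_c\le L$.

Client 1 uploads in every round. Apart from the straggler's contribution, a gap of length $g$ of client 2 then multiplies the model by exactly

$$\Phi_g=\Pi+(1-\alpha h)^g(I-\Pi)-\alpha\sum_c(1-e^{-g/g_c})V_cV_c^\top.$$

This is a difference of two matrices between $0$ and $I$, so $\|\Phi_g\|\le1$.

The gap $g_c$ selects $Q_c$. Indeed, for $c'\ne c$,

$$(1-e^{-g_c/g_{c'}})\frac{w_{c'}}{w_c}\le\min\{1,\zeta^{2(c'-c)}\}\,\zeta^{c-c'}\le\zeta.$$

Consequently,

$$\big\|\Pi\Phi_{g_c}\Pi-\big(\Pi-\alpha(1-e^{-1})w_cQ_c\big)\big\|\le\alpha w_cm\zeta.\tag{9}$$

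A much shorter gap imitates $\Pi$, since $\|\Phi_t-\Pi\|\le(1-\alpha h)^t+t/G$.

Put $r_c=\lceil2\ln(1/\zeta)/(\alpha w_c)\rceil$. Choose $t$, and then $G$, so that $\|\Phi_t-\Pi\|\le\zeta/(2\max_cr_c)$. Errors in a product of contractions add, so (9) gives

$$\big\|(\Phi_t\Phi_{g_c}\Phi_t)^{r_c}-P_c\big\|\le\zeta+r_c\alpha w_cm\zeta+\zeta=O(\sqrt\zeta).\tag{10}$$

Concatenate these gap sequences for the $N$ factors of $T$. Let the straggler upload together with the last upload of client 2, so that all three clients start each period from the same model. With $\zeta$ a small multiple of $(\alpha h/N)^2$, the product is within $\alpha h/8$ of $T$. This proves (8).

The numbers $N,1/\zeta,r_c,t,G,g_c$ can all be taken $O(\alpha^{-O(m)})$. The period therefore has length $O(\alpha^{-1/\beta})$ for an absolute constant $\beta>0$. ∎

*Proof of Corollary 2.* Apply Theorem 3 with loss $\delta/2$. Use the construction of part (a) with $\alpha=h=G=1$, and put $S=I-R_2^{(1)}$. Then $\Pi S^g\Pi=\Pi\Phi_g\Pi$.

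As in (10), the operator $(\Pi S^{g_c}\Pi)^{r_c}$ is within $O(\sqrt\zeta)$ of $P_c$. Taking $\zeta$ a small multiple of $(\delta/N)^2$, we obtain a word of length $\delta^{-O(1)}$ in $\Pi$ and $S$ that sends $u$ to within $\delta$ of $-u$.

Finally, double the space and use the standard dilation

$$P'=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad P''=\begin{pmatrix}S&\sqrt{S-S^2}\\\sqrt{S-S^2}&I-S\end{pmatrix}.$$

Both are orthogonal projections, and $P'P''P'=S\oplus0$. The word becomes a product of $\Pi\oplus0$, $P'$ and $P''$ that is at most three times as long. ∎
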